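# Low-Rank Matrix Recovery Without Initialization: A Sharp Rank Threshold for Global Convergence of Subgradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonsmooth losses, such as the least absolute deviations, make low-rank matrix recovery robust to outliers. If the loss is convex, $L$-Lipschitz and $\mu$-sharp on low-rank matrices, the scaled subgradient method converges at a rate governed only by $\chi=L/\mu$, provided that it starts very close to the rank-$r$ truth. We determine when this proviso can be removed. Suppose that the two conditions hold at rank $k$. If $k>\chi^2r$, a factored subgradient method of width $k+1$ converges linearly from every starting point, at a rate independent of the condition number. If $k<(\chi^2-1)r$, every algorithm needs exponentially many subgradient queries in the worst case. For $r=1$ the threshold is exactly $k=\chi^2$. We also show that random initialization alone is insufficient: with a positive semidefinite factorization, every method that sees only values and subgradients of the factored loss needs exponentially many queries, even when $\chi$ is arbitrarily close to one. For matrix sensing and quadratic sampling with a constant fraction of outliers, our method needs $O(nr)$ measurements and $O(\log(1/\epsilon))$ subgradients, without knowing the rank.

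## 1 Introduction

We wish to recover a matrix $X_\star\in\mathbb R^{n_1\times n_2}$ of rank at most $r$ from $m$ linear measurements, some of which are grossly wrong. A standard approach is to choose a convex nonsmooth loss $f$, such as the $\ell_1$ norm of the residuals, and to minimize $f(\mathbf L\mathbf R^\top)$ over thin factors. Tong, Ma and Chi [1] introduced the scaled subgradient method (ScaledSM),

$$
\mathbf L_{t+1}=\mathbf L_t-\eta_tS_t\mathbf R_t(\mathbf R_t^\top\mathbf R_t)^{-1},\qquad
\mathbf R_{t+1}=\mathbf R_t-\eta_tS_t^\top\mathbf L_t(\mathbf L_t^\top\mathbf L_t)^{-1},\tag{1}
$$

where $S_t\in\partial f(\mathbf L_t\mathbf R_t^\top)$. Under restricted Lipschitz continuity and sharpness, with ratio $\chi$, they proved convergence in $O(\chi^2\log(1/\epsilon))$ iterations, whatever the condition number $\kappa$ of $X_\star$. Two difficulties remain.

- The method must start within distance $O(\sigma_r(X_\star)/\chi)$ of the truth. Reaching this neighborhood by a spectral method brings back $\kappa$, and an extra factor of $r$, in the sample complexity.
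- The rank must be known exactly.

Random initialization is posed as an open direction in [1]. The goal of this paper is to decide when Lipschitz continuity and sharpness suffice for *global* convergence, by any subgradient algorithm.

### 1.1 Main contributions

Assume that both conditions hold at some rank $k\ge r$.

- **Global convergence above the threshold.** If $k>\chi^2r$, a variant of (1) converges linearly from any starting point (Theorem 1). With a fixed relative margin in this inequality, it uses $O(\chi^2\log(1/\epsilon))$ subgradients, which matches the local rate of [1]. Each subgradient is reused for a logarithmic number of scaled updates.
- **An exponential lower bound below it.** If $k<(\chi^2-1)r$, no algorithm succeeds on all such losses with subexponentially many queries, even if it may query matrices of any rank (Theorem 2). The two results locate the critical value of $k/r$ within one, and exactly for $r=1$.
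- **Random initialization alone fails.** In the positive semidefinite (PSD) case, ScaledSM fails on a loss whose global ratio $\chi$ is arbitrarily close to one. No stepsize, damping, perturbation or restart rule repairs this (Theorem 3).
- **Robust recovery from $O(nr)$ measurements.** We obtain global guarantees for matrix sensing and quadratic sampling (Corollary 1 and Table 1). With weight decay, the nonsmooth factored losses also have no spurious local minima.

| Method | Start | Sensing: samples | Sensing: iterations | Quadratic: samples | Quadratic: iterations |
|---|---|---|---|---|---|
| ScaledSM [1] | near $X_\star$ | $nr$ | $\log\frac1\epsilon$ | $\tilde O(nr^2)$ | $r\log\frac1\epsilon$ |
| Subgradient [5] | small, spectral | $\tilde O(\kappa^4nr^2)$ | $\mathrm{poly}(\kappa,\log\frac n\epsilon)$ | N/A | N/A |
| ScaledGD($\lambda$) [6], no outliers | small, random | $nr^2\mathrm{poly}(\kappa)$ | $\log\kappa\log(\kappa n)+\log\frac1\epsilon$ | N/A | N/A |
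| This paper | arbitrary | $nr$ | $\log\frac1\epsilon$ | $nr$ | $\log\frac1\epsilon$ |

*Table 1. Factored methods at a fixed outlier fraction, with $n=\max\{n_1,n_2\}$. In the last row, each iteration contains logarithmically many scaled updates, and $\epsilon$ is relative to a known bound on the initial error.*

### 1.2 Related work

**Nonsmooth factored methods.** The local theory based on sharpness is developed in [2]. The preconditioner in (1) was analyzed for smooth losses in [3]. Díaz, Jiang and Labassi [4] obtain fast local convergence with an overestimated rank. Ma and Fattahi [5] prove convergence from a small initialization when subgradients are very close to those of an isotropic loss. This is much stronger than sharpness.

**Smooth factored methods.** For least squares, [6] treats preconditioning from a random start, and [7, 8] obtain sample sizes linear in the rank. Zhang [9] finds a sharp overparameterization threshold for the absence of spurious local minima. Our threshold concerns nonsmooth losses and all first-order algorithms.

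**Convex programs and thresholding.** The sample size $O(nr)$ is known for convex programs [10, 11, 12]. A condition of the form $\chi<\sqrt{k/r}$ appears in Cai and Zhang [11] as sufficient for nuclear norm minimization. Ding and Wang [13] solve sharp convex formulations at a linear rate using full matrix iterates. Hard thresholding at an inflated rank handles smooth losses [14], and Axiotis and Sviridenko [15] make the inflation linear in their condition number.

The closest algorithmic result is that of Foucart and Subramanian [16]. They prove global convergence of hard thresholding driven by residual signs, under an $\ell_1/\ell_2$ isometry at a rank exceeding $r$ by a higher power of $\chi$. We treat every convex loss, reach the factor $\chi^2$ with leading constant one, and prove a matching lower bound.

**Borrowed ideas.** Our algorithm combines singular value thresholding [17], its computation by alternating updates [18], randomized subspace iteration [19], and geometric stepsizes [20]. Shrinking by the first discarded singular value, and charging this to a loss of total mass, follows Frequent Directions [21]. The lower bounds use the hiding arguments of oracle complexity [22]. Proposition 1 uses the spare-column argument familiar from [23].

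### 1.3 Paper organization and notation

Section 2 describes the algorithm, Section 3 states the guarantees, and Section 4 discusses their limits. All proofs are in the appendices.

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Singular values are ordered decreasingly and padded with zeros. We use the norms

$$\|M\|_{F,k}=\Big(\sum_{j\le k}\sigma_j(M)^2\Big)^{1/2},\qquad \|M\|_{(k)}=\sum_{j\le k}\sigma_j(M).$$

The matrix $\mathcal P_k(M)$ is a best rank-$k$ approximation of $M$, and $M^\dagger$ is its pseudo-inverse. The map $\mathcal D_\tau$ replaces each singular value $\sigma$ by $(\sigma-\tau)_+$. Factors are in boldface, and $c,C$ denote positive universal constants.

## 2 Problem Formulation and Algorithms

### 2.1 Problem formulation

Let $f:\mathbb R^{n_1\times n_2}\to\mathbb R$ be convex. A *first-order oracle* takes $X$ and returns $f(X)$ together with some $S\in\partial f(X)$. Our main example comes from the observations

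$$y_i=\langle A_i,X_\star\rangle+w_i+s_i,\qquad \tfrac1m\|w\|_1\le\sigma_w,\qquad \|s\|_0\le pm,\tag{2}$$

where $w$ is noise and $s$ contains the outliers. The least absolute deviations loss is

$$f(X)=\frac1m\sum_{i=1}^m|\langle A_i,X\rangle-y_i|.\tag{3}$$

### 2.2 Scaled subgradient method with shrinkage

The parameters are a rank $k$, a margin $\gamma\in(0,1)$, a number of sweeps $J$, an optional weight decay $\nu\ge0$, and stepsizes $\eta_t=\lambda q^t$. Given $X_t=\mathbf L_t\mathbf R_t^\top$ of rank at most $k$, take any $S_t\in\partial f(X_t)$ and put $Y_t=X_t-\eta_tS_t$.

1. **Restart.** Draw a fresh standard Gaussian $\mathbf R\in\mathbb R^{n_2\times(k+1)}$, and set $\mathbf L=Y_t\mathbf R(\mathbf R^\top\mathbf R)^\dagger$.
2. **Sweep.** Repeat $J$ times:
$$\mathbf R\leftarrow Y_t^\top\mathbf L(\mathbf L^\top\mathbf L)^\dagger,\qquad \mathbf L\leftarrow Y_t\mathbf R(\mathbf R^\top\mathbf R)^\dagger.$$
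3. **Shrink.** Set
$$X_{t+1}=\mathcal D_{\tau_t}(\mathbf L\mathbf R^\top),\qquad \tau_t=(1+\gamma/2)\,\sigma_{k+1}(\mathbf L\mathbf R^\top)+\eta_t\nu.$$

The link with (1) is the identity

$$Y_t\mathbf R_t(\mathbf R_t^\top\mathbf R_t)^{-1}=\mathbf L_t-\eta_tS_t\mathbf R_t(\mathbf R_t^\top\mathbf R_t)^{-1}.$$

A sweep therefore applies the ScaledSM maps with a frozen subgradient, and repeated sweeps perform subspace iteration on $Y_t$. The matrix $Y_t$ is never formed. A sweep costs two products of $S_t$ with a thin matrix, plus $O(nk^2)$ operations when $k\le n$. Shrinkage costs $O(nk^2)$ operations on the factors.

## 3 Theoretical Guarantees

### 3.1 Geometric assumptions

**Definition 1 (Restricted Lipschitz continuity).** A function $f$ is *$L$-Lipschitz at rank $k$* if $|f(X_1)-f(X_2)|\le L\|X_1-X_2\|_F$ whenever $\operatorname{rank}(X_1-X_2)\le k$.

**Definition 2 (Restricted sharpness).** A function $f$ is *$(\mu,\xi)$-sharp at rank $k$* if
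$$f(X)-f(X_\star)\ge\mu\|X-X_\star\|_F-\xi\qquad\text{whenever }\operatorname{rank}(X)\le k.$$
If $\xi=0$, we call it *$\mu$-sharp at rank $k$*.

We put $\chi=L/\mu$. The assumptions of [1] are Lipschitz continuity at rank $2r$ and sharpness at rank $r$.

### 3.2 Main results

The basic case of the first theorem is $\nu=0$. Positive $\nu$ is used in Section 3.3.

**Theorem 1 (Global convergence).** *Let $0<\mu\le L$ and $0\le\nu\le L/\sqrt k$. Suppose that $f$ is convex and $L$-Lipschitz at rank $k$, that $f+\nu\|\cdot\|_*$ is $(\mu,\xi)$-sharp at rank $k$, and that*

$$\chi\sqrt{r/k}\le1-\gamma.\tag{4}$$

*Let $X_0$ be any matrix of rank at most $k$, and let $D\ge\|X_0-X_\star\|_F$. Given $T\ge1$ and $\zeta\in(0,1)$, choose*

$$\lambda=\frac{\gamma^2D}{250\chi L},\qquad q=1-\frac{\gamma^3}{4000\chi^2},\qquad J\ge\frac C\gamma\log\frac{2nT\chi}{\gamma\zeta}.$$

*Then, with probability at least $1-\zeta$, for all $t\le T$,*

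$$\|X_t-X_\star\|_F\le\max\Big\{\frac{4D}{\gamma}q^t,\ \frac{64\xi}{\gamma^2\mu}\Big\}.$$

Neither $r$ nor $\kappa$ is an input. The next theorem shows that (4) is essentially necessary.

**Theorem 2 (Lower bound for all first-order algorithms).** *Let $\delta\in(0,1)$, $r\le k\le n$, and $k'=\lfloor\delta^2n/32\rfloor\ge r$. Put $\chi_0=\sqrt k$ if $r=1$, and $\chi_0=\sqrt{1+k/r}$ otherwise. There is a random instance on $\mathbb R^{n\times n}$, consisting of $X_\star$, $f$ and a first-order oracle, with the following properties.*

- *The matrix $X_\star$ has rank $r$, unit Frobenius norm and condition number one.*
- *The loss $f$ is convex, $1$-Lipschitz at rank $k$, and $\frac{1-\delta}{\chi_0}$-sharp at rank $k'$.*
- *The output $\widehat X$ of any randomized algorithm that makes $T$ queries, at arbitrary matrices, satisfies*
$$\mathbb P\big(\|\widehat X-X_\star\|_F\le1/4\big)\le(T+1)\,r\exp\big(-c\delta^2n/\sqrt k\big).$$

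This has three consequences.

1. Fix $k<(\chi^2-1)r$, or $k<\chi^2$ if $r=1$. Taking $\delta$ small shows that the query complexity is exponential in $n$.
2. Taking $k=2r$ gives the exact assumptions of [1], with any ratio $\chi>\sqrt3$. Their initialization hypothesis therefore cannot be dropped, whichever algorithm is used.
3. Iterates of rank $\Omega(\chi^2r)$ are needed even for globally well-conditioned losses. Take $k=n$, $\delta=1/2$ and $\mu=1/(2\chi_0)$. The loss $\max\{f,\mu\|\cdot-X_\star\|_F\}$ is Lipschitz and sharp at all ranks, with $\chi^2\asymp n/r$. It dominates $f$ and equals $f$ up to rank $k'\asymp\chi^2r$. Hence the same oracle and lower bound apply to algorithms that query only such ranks.

Our method multiplies $S_t$ by matrices other than the current factors. In the PSD case, some access of this kind is unavoidable. Call an algorithm *purely factored* if it queries matrices $\mathbf L\in\mathbb R^{n\times k}$ and receives only $f(\mathbf L\mathbf L^\top)$ and $S\mathbf L$, where $S\in\partial f(\mathbf L\mathbf L^\top)$. This class contains the PSD versions of ScaledSM and of the plain subgradient method.

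**Theorem 3 (Random initialization is insufficient).** *Let $\delta\in(0,1)$ and $1\le k\le\delta^2n/4$. There are a random unit vector $u$ and a convex loss that is $1$-Lipschitz and $(1-\delta)$-sharp at all ranks, with $X_\star=uu^\top$, such that the following holds. However the subgradients are selected, any purely factored algorithm making $T$ queries satisfies*
$$\mathbb P\big(\|\widehat X-X_\star\|_F\le1/4\big)\le2(T+1)e^{-c\delta^2n}.$$

Nearly the same threshold as (4) also gives a benign landscape.

**Proposition 1 (No spurious local minima).** *Let $k\ge r$, and let $f$ be convex and $L$-Lipschitz at rank $k$. Suppose that $\nu>L/\sqrt{k-r+1}$ and that $f+\nu\|\cdot\|_*$ is sharp at rank $k$ with some positive constant. Then every local minimizer of*
$$G(\mathbf L,\mathbf R)=f(\mathbf L\mathbf R^\top)+\tfrac\nu2\big(\|\mathbf L\|_F^2+\|\mathbf R\|_F^2\big)$$
*over factors with $k$ columns satisfies $\mathbf L\mathbf R^\top=X_\star$. If $f$ itself is $\mu$-sharp at rank $k$, such a $\nu$ exists whenever $k>\chi^2r+r-1$.*

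### 3.3 A case study: robust low-rank matrix recovery

We consider two instances of (2).

- *Matrix sensing.* The $A_i$ have independent standard Gaussian entries, and $f$ is given by (3).
- *Quadratic sampling.* Here $A_i=a_ia_i^\top$ with independent $a_i\sim\mathcal N(0,I_n)$, and $X_\star$ is symmetric. We use
$$f(X)=\min_{b\in\mathbb R}\frac1m\sum_{i=1}^m|a_i^\top Xa_i-b-y_i|+\frac12\|X-X^\top\|_F.\tag{5}$$

The intercept in (5) removes the trace direction, which causes the extra factor $r$ in [1]. Differencing pairs of measurements has the same effect [2], but can double the outlier fraction.

A subgradient of the first term of (5) is $\frac1m\sum_ic_ia_ia_i^\top$. Here the $c_i$ are the signs of the median-centered residuals, with values in $[-1,1]$ at ties chosen so that $\sum_ic_i=0$. A sweep thus costs $O(mnk)$ operations.

We define a margin $g$ for each of two outlier models. The outlier values are arbitrary in both.

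- *Fixed locations.* The support of $s$ lies in a set of size at most $pm$ that is independent of the $A_i$. Put $g=1-2p$.
- *Adversarial locations.* The support is arbitrary. Put $g=p_0-p$, where $p_0=\mathbb P(|\mathcal N(0,1)|>\sqrt{2\log2})\approx0.239$ for matrix sensing, and $p_0=1/324$ for quadratic sampling.

The value $0.239$ is the breakdown point of Gaussian $\ell_1$ regression [24, 25]. We have not optimized $1/324$.

**Corollary 1.** *In either problem and either outlier model, suppose that $g>0$ and $m\ge Cnr/g^2$. Put $k=\lfloor m/n\rfloor$. With probability at least $1-2e^{-n}$ over the measurements, the hypotheses of Theorem 1 hold simultaneously for all admissible $X_\star,w,s$, with*
$$\nu\asymp\sqrt{n/m},\qquad L\asymp1,\qquad\mu=g/36,\qquad\xi=2\sigma_w,\qquad\gamma=1/2.$$
*Its conclusion becomes*
$$\|X_t-X_\star\|_F\le\max\{8D(1-cg^2)^t,\ C\sigma_w/g\}.$$
*When $w=0$, the conclusion of Proposition 1 also holds.*

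## 4 Discussions

For convex losses that are Lipschitz and sharp at rank $k$, global recovery becomes possible at $k\approx\chi^2r$, and it then takes the same order of subgradients as the local theory. Several questions remain. For $r\ge2$, the window $(\chi^2-1)r\le k\le\chi^2r$ is unresolved. Our lower bounds concern worst-case convex losses accessed through an oracle. In particular, they do not decide whether unmodified ScaledSM converges from a random start on Gaussian measurements. Finally, the analysis assumes exact arithmetic, its constants are conservative, and we report no experiments.

## A Technical Lemmas

Put $d(X)=\|X-X_\star\|_F$ and $N(X)=\|X\|_*-\|X_\star\|_*$. The map $\mathcal D_\tau$ is the proximal map of $\tau\|\cdot\|_*$ [17]. It is therefore nonexpansive in Frobenius norm, and $X^+=\mathcal D_\tau(Y)$ satisfies

$$\langle Y-X^+,X_\star-X^+\rangle\le-\tau N(X^+).\tag{6}$$

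**Lemma 1.** *(a) If $f$ is convex and $L$-Lipschitz at rank $k$, every subgradient satisfies $\|S\|_{F,k}\le L$.*

*(b) For every $X$, we have $-N(X)\le\sqrt r\,d(X)$.*

*(c) If $X$ and $X'$ have rank at most $k$, then $|N(X)-N(X')|\le\sqrt k\|X-X'\|_F$.*

*Proof.* As in [1, Lemma 5], part (a) follows from
$$\|S\|_{F,k}^2=\langle S,\mathcal P_k(S)\rangle\le f(X+\mathcal P_k(S))-f(X)\le L\|S\|_{F,k}.$$
Parts (b) and (c) follow from the triangle inequality for $\|\cdot\|_{(r)}$ and $\|\cdot\|_{(k)}$, together with $\|M\|_{(j)}\le\sqrt j\|M\|_F$. ∎

**Lemma 2 (Accuracy of the sweeps).** *Fix $Y$, $a>1$ and $\varepsilon,\zeta\in(0,1)$, and put $\sigma=\sigma_{k+1}(Y)$. Let $\Omega\in\mathbb R^{n_2\times(k+1)}$ be standard Gaussian, and let $P$ be the orthogonal projector onto the range of $(Y^\top Y)^J\Omega$. If $a^{J-1/2}\ge6n^3\zeta^{-3/2}/\varepsilon$, then with probability at least $1-\zeta$:*

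*(a) $a^{-1/2}\sigma\le\sigma_{k+1}(YP)\le\sigma$;*

*(b) $\|\mathcal D_\tau(YP)-\mathcal D_\tau(Y)\|_F\le\varepsilon\sigma$ for every $\tau\ge a^{1/2}\sigma$.*

*Proof.* If $\sigma=0$, then $YP=Y$ almost surely. Assume that $\sigma>0$, so that $k+1\le n$.

Let $v_j$ be the right singular vectors of $Y$, with singular values $\sigma_j$. The matrix $\Omega_1=[v_1,\dots,v_{k+1}]^\top\Omega$ is square and standard Gaussian. The distance from each of its rows to the span of the others is distributed as $|\mathcal N(0,1)|$. All these distances exceed $\zeta/(2n)$ with probability at least $1-\zeta/2$, and their inverse squares sum to $\|\Omega_1^{-1}\|_F^2$. By Markov's inequality, $\|\Omega\|_F^2\le2n^2/\zeta$ with probability at least $1-\zeta/2$. On both events,
$$K:=\|\Omega\|_{\rm op}\|\Omega_1^{-1}\|_{\rm op}\le3n^{5/2}\zeta^{-3/2}.$$

(a) The range of $P$ has dimension $k+1$. Take a nonzero vector $x=(Y^\top Y)^Jz$ in it, with $z$ in the range of $\Omega$. Put $M_\ell=\sum_j\sigma_j^\ell\langle v_j,z\rangle^2/\|z\|^2$. Then $M_{4J}\ge\sigma^{4J}/K^2$, so Jensen's inequality gives
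$$\frac{\|Yx\|^2}{\|x\|^2}=\frac{M_{4J+2}}{M_{4J}}\ge M_{4J}^{1/(2J)}\ge\sigma^2K^{-1/J}\ge\frac{\sigma^2}a.$$
This is the lower bound. The upper bound holds because $P$ is a contraction.

(b) Write $Y=Y_1+Y_2$, where $Y_1$ contains the singular values exceeding $\tau$. There are at most $k$ of them. For each such index $j$, the vector $\sigma_j^{-2J}(Y^\top Y)^J\Omega\Omega_1^{-1}e_j$ lies in the range of $P$. It differs from $v_j$ by at most $K(\sigma/\sigma_j)^{2J}$. Hence
$$\|Y_1(I-P)\|_F\le\sqrt k\,K\sigma a^{-(J-1/2)}\le\varepsilon\sigma/2.$$

Let $\Pi$ project onto the row space of $Y_1$, and set $Y'=Y_1+Y_2P(I-\Pi)$. The second summand has spectral norm at most $\tau$, and its row and column spaces are orthogonal to those of $Y_1$. Thus $\mathcal D_\tau(Y')=\mathcal D_\tau(Y)$. Since $Y_2\Pi=0$,
$$YP-Y'=-Y_1(I-P)-Y_2(I-P)\Pi.$$
The last term has Frobenius norm at most $\tau\|(I-P)\Pi\|_F\le\|Y_1(I-P)\|_F$. Nonexpansiveness of $\mathcal D_\tau$ completes the proof. ∎

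**Lemma 3 (Uniform deviation).** *Let $B_i=A_i$ for matrix sensing and $B_i=a_ia_i^\top-I$ for quadratic sampling. Let $m\ge n$ and fix signs $\omega_i$. There is a universal $C_0\ge4$ such that, with $\nu_0=C_0\sqrt{n/m}$ and with probability at least $1-e^{-n}$,*
$$\Big|\frac1m\sum_i\omega_i\big(|\langle B_i,M\rangle+b|-\mathbb E|\langle B_i,M\rangle+b|\big)\Big|\le\nu_0(\|M\|_*+|b|)\quad\text{for all }M,b.$$

*Proof.* Let $Z$ be the supremum of the left side over $\|M\|_*+|b|\le1$, and let $\varepsilon_i$ be independent random signs. Symmetrization and contraction [26, Lemma 6.3 and Theorem 4.12] each cost a factor of two in $L^n$ norm, so
$$\|Z\|_{L^n}\le\frac4m\Big\|\max\Big\{\Big\|\sum_i\varepsilon_iB_i\Big\|_{\rm op},\Big|\sum_i\varepsilon_i\Big|\Big\}\Big\|_{L^n}.$$
For unit vectors $x,y$, the variables $\varepsilon_ix^\top B_iy$ are centered, independent and uniformly subexponential. By Bernstein's inequality and $1/4$-nets of the spheres, the maximum exceeds $C(\sqrt{m(n+u)}+n+u)$ with probability at most $4e^{-u}$. Integrating gives $\|Z\|_{L^n}\le C\sqrt{n/m}$. Finally, $\mathbb P(Z>e\|Z\|_{L^n})\le e^{-n}$. ∎

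## B Proof of Theorem 1

Shrinkage can increase the distance to $X_\star$, but a large shrinkage also reduces the nuclear norm. We use a potential in which these two effects cancel.

Put $a=1+\gamma/2$ and $\rho=a\sqrt{r/k}$. By (4),
$$\rho L\le(1-\gamma/2)\mu,\qquad\rho\le1-\gamma/2.\tag{7}$$
Define
$$\Psi(X)=d(X)+\frac\rho{\sqrt k}N(X).$$
By Lemma 1(c), $\Psi$ is $2$-Lipschitz on matrices of rank at most $k$, where it satisfies
$$\tfrac\gamma2\,d(X)\le\Psi(X)\le2d(X).\tag{8}$$

### B.1 Reduction to exact shrinkage

After the sweeps, $\mathbf L\mathbf R^\top=Y_tP$ with $P$ as in Lemma 2. Apply that lemma conditionally on $Y_t$, with failure probability $\zeta/T$ and $\varepsilon=\gamma/(16\chi)$. The choice of $J$ permits this because $\log a\ge\gamma/3$. We work on the event that all $T$ applications succeed.

Fix $t$ and drop it from the notation. Let $\sigma=\sigma_{k+1}(Y)$. The threshold is $\tau=\tau'+\eta\nu$, where $a^{1/2}\sigma\le\tau'\le a\sigma$. Both $X_{t+1}$ and $X^+=\mathcal D_\tau(Y)$ have rank at most $k$. Since $X$ also does, we have $\sigma\le\eta\|S\|_{\rm op}\le\eta L$. Therefore
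$$\Psi(X_{t+1})\le\Psi(X^+)+\gamma\eta\mu/8.\tag{9}$$

### B.2 One step

Write $d,N$ for the values at $X$, and $d^+,N^+$ for those at $X^+$. Let $e=\|X^+-X\|_F$.

Since $\tau\ge\sigma$ and $\|S\|_{(k)}\le\sqrt kL$,
$$\|X^+\|_*\le\|Y\|_{(k)}-k\sigma\le\|X\|_*+\eta\sqrt kL-k\sigma.$$
Multiplying by $\rho/\sqrt k=a\sqrt r/k$ and using Lemma 1(c), we get
$$\sqrt r\,\tau'\le\frac\rho{\sqrt k}(N-N^+)+\rho\eta L\le\rho(e+\eta L).\tag{10}$$

Next, substituting $Y=X-\eta S$ in (6) gives
$$(d^+)^2\le d^2-e^2+2\eta\langle S,X_\star-X\rangle+2\eta\langle S,X-X^+\rangle-2\eta\nu N^+-2\tau'N^+.$$
We use four bounds.

- Convexity and sharpness give $\langle S,X_\star-X\rangle\le\nu N-\mu d+\xi$.
- Since $X-X^+$ has rank at most $2k$, we have $\langle S,X-X^+\rangle\le\sqrt2Le$.
- Lemma 1(c) gives $\nu(N-N^+)\le Le$.
- Lemma 1(b) gives $-N^+\le\sqrt r\,d^+$.

Completing the square,
$$(d^+-\sqrt r\,\tau')^2\le d^2-2\eta\mu d+2\eta\xi+\big[5\eta Le-e^2+r\tau'^2\big].$$
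By (7) and (10), the bracket is at most
$$-\tfrac\gamma2e^2+7\eta Le+\eta^2L^2\le26\eta^2L^2/\gamma.$$

Put $B^2=2\eta\xi+26\eta^2L^2/\gamma$. Take square roots and apply the first inequality of (10), whose term in $N^+$ cancels the one in $\Psi(X^+)$. With (7) and (9), this yields
$$\Psi(X_{t+1})\le\Psi(X)+\sqrt{d^2-2\eta\mu d+B^2}-d+\Big(1-\frac{3\gamma}8\Big)\eta\mu.\tag{11}$$

### B.3 Induction

Let $D_t=2Dq^t$ and $E_t=\max\{D_t,32\xi/(\gamma\mu)\}$. We show that $\Psi(X_t)\le E_t$, which proves the theorem by (8). The case $t=0$ also follows from (8).

Our parameters give $\eta_t=\gamma^2\mu D_t/(500L^2)$. Consequently,
$$\frac{2B^2}{E_t}\le\frac{\gamma\eta\mu}4,\qquad\frac{\gamma\eta\mu}8=(1-q)D_t,\qquad\eta\mu\le\frac{E_t}{500}.$$

Suppose first that $d\ge E_t/4$. The square root in (11) is then at most $d-\eta\mu+2B^2/E_t$, so
$$\Psi(X_{t+1})\le E_t-\gamma\eta\mu/8=E_t-(1-q)D_t\le E_{t+1}.$$

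Suppose instead that $d<E_t/4$. Then $\Psi(X)\le E_t/2$. The square root is at most $d+B$, and $B\le E_t/60$. Hence $\Psi(X_{t+1})\le0.6E_t\le qE_t\le E_{t+1}$. ∎

## C Proof of Theorem 2

Let $U\in\mathbb R^{n\times r}$ be uniformly random with orthonormal columns. Put $\delta'=\delta/4$ and
$$X_\star=\frac{UU^\top}{\sqrt r},\qquad\bar X=\mathbb EX_\star=\frac{\sqrt r}nI,\qquad\varepsilon=\delta'\sqrt{r/k},\qquad\mathcal K=\{S:\|S\|_{F,k}\le1\}.$$
Define
$$f(X)=\max_{S\in\mathcal K}\ \min\big\{\langle S,X-X_\star\rangle,\ \langle S,X-\bar X\rangle-\varepsilon\big\}.$$
For fixed $S$, the minimum is affine in $X$ with slope $S$. Thus $f$ is convex and $1$-Lipschitz at rank $k$, and $f(X_\star)\le0$.

### C.1 Sharpness

Let $\operatorname{rank}(X)\le k'$. By the minimax theorem, there is $\theta\in[0,1]$ such that
$$f(X)=\max_{S\in\mathcal K}\langle S,Z-\theta\bar X\rangle-\theta\varepsilon,\qquad Z=X-(1-\theta)X_\star.$$
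Here $\operatorname{rank}(Z)\le2k'\le\delta'^2n$ and $d(X)\le\|Z\|_F+\theta$. Let $P$ project onto the orthogonal complement of the sum of the row and column spaces of $Z$. Then
$$\frac{\operatorname{tr}P}n\ge1-2\delta',\qquad\frac{|\operatorname{tr}Z|}n\le\frac{\delta'}{\sqrt k}\|Z\|_F.$$

For $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$, take
$$S=\alpha\frac Z{\|Z\|_F}-\beta\frac P{\sqrt k},$$
omitting the first term if $Z=0$. Since $PZ=0$, the cross terms in $S^\top S$ vanish. Its top $k$ eigenvalues therefore sum to at most one, and $S\in\mathcal K$. It follows that
$$f(X)\ge\alpha\|Z\|_F+(\beta-\delta)\,\theta\sqrt{r/k}.$$
Optimizing over $\alpha,\beta$ and applying the Cauchy–Schwarz inequality,
$$f(X)\ge(1-\delta)\sqrt{\|Z\|_F^2+\theta^2r/k}\ge\frac{1-\delta}{\sqrt{1+k/r}}\,d(X).$$

If $r=1$, take instead $S=(U_ZV_Z^\top-P)/\sqrt k$, where $U_Z,V_Z$ come from the compact singular value decomposition of $Z$. This matrix has spectral norm at most $1/\sqrt k$, so it lies in $\mathcal K$. Its trace is at most $-(1-3\delta')n/\sqrt k$. Hence
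$$f(X)\ge\frac{\|Z\|_*+(1-\delta)\theta}{\sqrt k}\ge\frac{1-\delta}{\sqrt k}\,d(X).$$
Since $f(X_\star)\le0$, this proves sharpness in both cases.

### C.2 The oracle hides $X_\star$

Call $S\in\mathcal K$ *informative* if $\langle S,X_\star-\bar X\rangle>\varepsilon$. We claim that for each fixed $S\in\mathcal K$,
$$\mathbb P(S\text{ is informative})\le r\exp(-c\delta^2n/\sqrt k).\tag{12}$$

Indeed, the event requires $u^\top Su-\operatorname{tr}(S)/n>\delta'/\sqrt k$ for some column $u$ of $U$. Each column has the law of $z/\|z\|$, with $z$ standard Gaussian. The inequality then reads $z^\top Hz>0$, where
$$H=\frac{S+S^\top}2-\Big(\frac{\operatorname{tr}S}n+\frac{\delta'}{\sqrt k}\Big)I.$$
Since $\|S\|_F^2\le n/k$ and $\|S\|_{\rm op}\le1$, we have $\|H\|_F^2\le2n/k$ and $\|H\|_{\rm op}\le3$. Bernstein's inequality for Gaussian quadratic forms states that
$$\mathbb P(z^\top Hz-\operatorname{tr}H>x)\le\exp\big(-c\min\{x^2/\|H\|_F^2,\ x/\|H\|_{\rm op}\}\big).$$
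Taking $x=-\operatorname{tr}H=\delta'n/\sqrt k$ proves (12).

Let $S_0(X)$ be the maximizer of $\langle S,X-\bar X\rangle$ over $\mathcal K$ that has least Frobenius norm. If $S_0(X)$ is not informative, then
$$f(X)=\langle S_0(X),X-\bar X\rangle-\varepsilon,\qquad S_0(X)\in\partial f(X).$$
In that case the oracle returns this pair, which does not depend on $U$. Otherwise it returns $f(X)$ and any subgradient.

Fix the random bits of the algorithm, and run it against the $U$-independent answers. This determines queries $X_1,\dots,X_T$ and an output $\widehat X$. The real run is identical unless some $S_0(X_t)$ is informative.

If $\|\widehat X-X_\star\|_F\le1/4$, then $\|\mathcal P_r(\widehat X)-X_\star\|_F\le1/2$. The matrix $S=\mathcal P_r(\widehat X)/\|\mathcal P_r(\widehat X)\|_F\in\mathcal K$ then satisfies
$$\langle S,X_\star-\bar X\rangle\ge\sqrt3/2-r/n>\varepsilon.$$
Success thus requires one of $T+1$ fixed matrices to be informative. A union bound with (12) completes the proof. ∎

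## D Proof of Theorem 3

Let $u$ be uniform on the unit sphere, and let $\mathcal C$ be the set of unit vectors $z$ with $\|zz^\top-uu^\top\|_F\le\delta$. Define
$$f(X)=\max\Big\{(1-\delta)\|X-uu^\top\|_F,\ \max_{z\in\mathcal C}\|X-zz^\top\|_F-\delta\Big\}.$$
This loss is convex and $1$-Lipschitz. It vanishes at $uu^\top$, so it is $(1-\delta)$-sharp.

Consider a query $\mathbf L$, and let $P$ project onto its range. Put $X=\mathbf L\mathbf L^\top$ and $h=\sqrt{1+\|X\|_F^2}$. Every unit vector $z$ satisfies
$$\|X-zz^\top\|_F^2=h^2-2\|\mathbf L^\top z\|^2.$$

Suppose that $\|Pu\|^2\le\delta^2/2$. The unit vector $z$ along $(I-P)u$ lies in $\mathcal C$, because $\|zz^\top-uu^\top\|_F^2=2\|Pu\|^2$. It also satisfies $\mathbf L^\top z=0$. Since $(1-\delta)h\le h-\delta$, we obtain $f(X)=h-\delta$.

If $\mathbf L\ne0$, the first term of $f$ is inactive. Every subgradient is then a convex combination of matrices $(X-zz^\top)/h$ with $\mathbf L^\top z=0$. Therefore $S\mathbf L=X\mathbf L/h$, which also holds when $\mathbf L=0$. The answer to the query thus does not depend on $u$.

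For a fixed projector of rank at most $k$, we have $\mathbb E\|Pu\|\le\delta/2$. Concentration on the sphere gives
$$\mathbb P(\|Pu\|^2>\delta^2/2)\le2e^{-c\delta^2n}.$$
As in Appendix C.2, run the algorithm against the $u$-independent answers. If its output is within $1/4$ of $uu^\top$, then the projector onto the range of $\mathcal P_1(\widehat X)$ satisfies $\|Pu\|^2\ge3/4$. A union bound over $T+1$ fixed projectors completes the proof. ∎

## E Proof of Proposition 1

Let $(\mathbf L,\mathbf R)$ be a local minimizer, and put $X=\mathbf L\mathbf R^\top$. By the chain rule for a convex function of a smooth map, some $S\in\partial f(X)$ satisfies
$$S\mathbf R=-\nu\mathbf L,\qquad S^\top\mathbf L=-\nu\mathbf R.$$
These equations imply $\mathbf L^\top\mathbf L=\mathbf R^\top\mathbf R$. Hence $\mathbf L=U\Sigma^{1/2}Q^\top$ and $\mathbf R=V\Sigma^{1/2}Q^\top$, where $X=U\Sigma V^\top$ is a compact singular value decomposition and $Q$ has orthonormal columns. In particular, $G(\mathbf L,\mathbf R)=F(X)$ for $F=f+\nu\|\cdot\|_*$.

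We also have $SV=-\nu U$. Lemma 1(a) then gives $\nu\sqrt{\operatorname{rank}X}\le L$, so $\operatorname{rank}X\le k-r$.

Choose $W\in\mathbb R^{k\times r}$ with orthonormal columns orthogonal to those of $Q$. Factor $X_\star=\mathbf L_\star\mathbf R_\star^\top$ with $r$ columns and $\|\mathbf L_\star\|_F^2=\|\mathbf R_\star\|_F^2=\|X_\star\|_*$. By convexity of $f$,
$$G\big(\sqrt{1-\theta}\,\mathbf L+\sqrt\theta\,\mathbf L_\star W^\top,\ \sqrt{1-\theta}\,\mathbf R+\sqrt\theta\,\mathbf R_\star W^\top\big)\le(1-\theta)F(X)+\theta F(X_\star).$$
If $X\ne X_\star$, sharpness makes the right side smaller than $F(X)$ for every $\theta\in(0,1]$. This contradicts local minimality.

For the last assertion, Lemma 1(b) shows that any $\nu$ strictly between $L/\sqrt{k-r+1}$ and $\mu/\sqrt r$ works. ∎

## F Proof of Corollary 1

Let $\mathcal S$ be the set of outlier locations. Apply Lemma 3 with all signs positive. For fixed locations, apply it also with signs that are negative exactly on $\mathcal S$. Put $\nu=3\nu_0$, and note that $C_0/\sqrt2\le\nu_0\sqrt k\le C_0$.

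**Lipschitz continuity.** Let $\operatorname{rank}(M)\le k$. Shifting the intercept in (5) by $\operatorname{tr}M$, we obtain for both losses
$$|f(X+M)-f(X)|\le\frac1m\sum_i|\langle B_i,M\rangle|+\|M\|_F\le\big(\sqrt2+1+\nu_0\sqrt k\big)\|M\|_F.$$
The last constant is at most $L_0:=2\nu_0\sqrt k$, since $C_0\ge4$.

**Sharpness.** Put $\Delta=X-X_\star$ and $h_i=\langle B_i,\Delta\rangle+b$. Here $b=0$ for matrix sensing. For quadratic sampling, $b$ is $\operatorname{tr}\Delta$ minus the optimal intercept at $X$. Expectations below treat $\Delta$ and $b$ as fixed, which is legitimate because Lemma 3 is uniform.

Let $v^2=\mathbb Eh_i^2$. This equals $\|\Delta\|_F^2$ for matrix sensing, and $\frac12\|\Delta+\Delta^\top\|_F^2+b^2$ for quadratic sampling. A Gaussian polynomial of degree at most two satisfies $\|h_i\|_{L^4}\le3v$ by hypercontractivity. Hölder's inequality then gives $\mathbb E|h_i|\ge v/9$.

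By the triangle inequality, the data term of $f$ at $X$ is at least $f(X_\star)+\Gamma-2\sigma_w$, where
$$\Gamma=\frac1m\sum_{i\notin\mathcal S}|h_i|-\frac1m\sum_{i\in\mathcal S}|h_i|.$$
We claim that
$$\Gamma\ge gv/9-3\nu_0\|\Delta\|_*-21\nu_0v.\tag{13}$$
For fixed locations, this follows directly from Lemma 3 and $|b|\le v$.

For adversarial locations, every $\ell\ge0$ satisfies $\Gamma\ge\frac1m\sum_i\psi(h_i)-2\ell p$, where
$$\psi(x)=|x|-2(|x|-\ell)_+=|x|-|x-\ell|-|x+\ell|+2\ell.$$

- For matrix sensing, take $\ell=v\sqrt{2\log2}$. Direct integration gives $\mathbb E\psi(h_i)=2\ell p_0$.
- For quadratic sampling, take $\ell=9v$. The bound $(|x|-\ell)_+\le x^2/(4\ell)$ gives $\mathbb E\psi(h_i)\ge v/18=2\ell p_0$.

In both cases $\mathbb E\psi(h_i)-2\ell p\ge gv$ and $\ell\le9v$. Applying Lemma 3 to the three absolute values in $\psi$ proves (13).

The sample size ensures that $21\nu_0\le g/18$. Including the antisymmetric term of (5) where present, we get
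$$f(X)-f(X_\star)\ge\frac g{18}\|\Delta\|_F-\nu\|\Delta\|_*-2\sigma_w.$$

As in [10], write $\Delta=\Delta_1+\Delta_2$, where $\Delta_2$ is the block orthogonal to both singular spaces of $X_\star$. Then $\operatorname{rank}\Delta_1\le2r$ and $\|\Delta_1\|_F\le\|\Delta\|_F$, so
$$N(X)\ge\|\Delta_2\|_*-\|\Delta_1\|_*\ge\|\Delta\|_*-2\sqrt{2r}\|\Delta\|_F.$$
The sample size also ensures that $2\sqrt{2r}\,\nu\le g/36$. Hence $f+\nu\|\cdot\|_*$ is $(g/36,2\sigma_w)$-sharp.

**Conclusion.** Theorem 1 applies with $L=3C_0$, which is at least both $L_0$ and $\nu\sqrt k$. Condition (4) holds with $\gamma=1/2$ because $k\ge Cr/(2g^2)$. Finally, $k\ge2r$ gives
$$\nu\sqrt{k-r+1}\ge3\nu_0\sqrt{k/2}>L_0,$$
so Proposition 1 applies when $w=0$. ∎
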